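# On the residual growth of the greedy deterministic row-action methods with Polyak momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal weighted residual Kaczmarz method with momentum always works on the equation with the largest weighted residual, yet this residual can increase. We determine by how much, for every step-size $\alpha$ and momentum parameter $0\le\beta<1$ with $0<s:=\alpha/(1-\beta)<2$. From two equal initial vectors, the worst-case growth in $k$ steps is $(1+(1-\beta)k)^{s/4}$, and the worst-case growth over all systems with $\sigma_r^2(A)/\|A\|_F^2\ge\rho_0$ is $(1+(1-\beta)/\rho_0)^{s/4}$, both up to factors depending only on $2-s$. On inconsistent systems, with arbitrary initial vectors and tie-breaking, $s/4$ is also the optimal exponent for the long-run amplification of the smallest possible residual. For fixed parameters the growth is bounded in terms of the rank alone, and the best such bound is exponential. For $(\alpha,\beta)=(1,0)$, exponential growth occurs even in curve fitting by uniform cubic B-splines with clustered data sites.

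## 1. Introduction

Consider a system of linear equations
$$Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m,\tag{1.1}$$
in which no row of $A$ vanishes. The Kaczmarz method [7] projects the current approximation onto the hyperplane of one equation at a time. The maximal weighted residual Kaczmarz (MWRK) method [3, 9] chooses an equation that attains
$$f(x):=\max_{i\in[m]}\frac{|b_i-A_{i,:}x|}{\|A_{i,:}\|}.\tag{1.2}$$

Wu, Zuo and Wang [12] added a step-size $\alpha$ and Polyak's momentum [10] with parameter $\beta$ to MWRK and to the fast deterministic block Kaczmarz (FDBK) method [2]. They called the results mMWRK and mFDBK. With $\rho:=\sigma_r^2(A)/\|A\|_F^2$, their theory gives linear convergence of the error on consistent systems when $\beta$ is below a threshold that is at most $\rho/4$; see also [11]. Their experiments use $(\alpha,\beta)=(0.75,0.5)$ for mMWRK and include B-spline curve fitting.

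In curve fitting the system is generally inconsistent, and $f$ measures the deviation of the curve from the data. It is therefore natural to ask how far the theory extends to $f$. Converting an error estimate into a residual estimate costs a factor $\rho^{-1/2}$. The same factor appears in the analysis of inconsistent systems by Haddock and Needell [5].

The closest results come from nonsmooth optimization. On a consistent system, MWRK is the subgradient method with Polyak's step-size applied to $f$. Zamani and Glineur [14] proved that the last iterate of that method has the exact rate $k^{-1/4}$ on Lipschitz convex functions, and they recovered $k^{-1/2}$ with varying parameters. For prescribed step-sizes the last iterate loses a logarithm [6, 13], also under constant momentum [8]. For a constant step-size, Beretta et al. [1] showed that this loss is limited by the dimension. These results do not cover a residual-dependent step with constant momentum, and they do not give the dependence on $\rho$.

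In this work, we treat the range $0<s:=\alpha/(1-\beta)<2$ and prove the following for mMWRK.

- From two equal initial vectors, the factor $\rho^{-1/2}$ can be replaced by $(1+(1-\beta)/\rho)^{s/4}$. An explicit matrix attains this order (Theorems 3.1 and 4.1).
- The same factor bounds $\limsup_k f(x^{(k)})/\min f$ on inconsistent systems. Periodic orbits, with suitable initial vectors and tie-breaking, show that the exponent is optimal (Theorem 4.2).
- For fixed parameters and equal initial vectors, the worst-case growth over all systems of rank $r$ is $e^{\Theta(r)}$ as $r\to\infty$ (Theorems 3.2 and 4.3).

In particular, the pair $(0.75,0.5)$ raises the exponent from $1/4$ to $3/8$. Within our range, linear convergence of the residual at the Kaczmarz rate with a condition-free constant is possible, but it requires $1-\beta=O(\rho)$ (Corollary 4.1).

Section 2 recalls the methods. The upper bounds are established in Section 3 and the worst-case systems are constructed in Section 4. Section 5 deals with curve fitting, and Section 6 concludes the paper.

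*Notation.* We write $[m]=\{1,\dots,m\}$. The symbols $A_{i,:}$, $A^*$, $\mathcal R(A)$ and $\sigma_r(A)$ denote the $i$th row, the conjugate transpose, the range and the smallest nonzero singular value of $A$. We use the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$, and $\mathbf 1$ is the vector of ones. Finally, $\delta:=\min_x f(x)$, which vanishes exactly when (1.1) is consistent.

## 2. The greedy deterministic row-action methods with momentum

### 2.1. The mMWRK method

We shift the iteration counter of [12] by one.

**Algorithm 1** (mMWRK [12])**.** Given $x^{(-1)}$ and $x^{(0)}$, for $k=0,1,2,\dots$:

1. Select an index $i_k$ attaining the maximum in (1.2) at $x^{(k)}$.
2. Compute
$$x^{(k+1)}=x^{(k)}+\alpha\frac{b_{i_k}-A_{i_k,:}x^{(k)}}{\|A_{i_k,:}\|^2}A_{i_k,:}^*+\beta\,(x^{(k)}-x^{(k-1)}).$$

The method *starts at rest* if $x^{(-1)}=x^{(0)}$, as in the theory of [12]. Unless stated otherwise, ties may be broken arbitrarily. Throughout the paper we assume
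$$0\le\beta<1,\qquad 0<\alpha<2(1-\beta),\tag{2.1}$$
and we put
$$s=\frac{\alpha}{1-\beta},\qquad \zeta=2-s,\qquad \nu=\frac1{1-\beta},\qquad \mu=\nu-1=\beta\nu,$$
$$f_k=f(x^{(k)}),\qquad v^{(k)}=x^{(k)}-x^{(k-1)},\qquad z^{(k)}=x^{(k)}+\mu v^{(k)}.$$
The range (2.1) and the sequence $z^{(k)}$ are familiar from the heavy-ball method for smooth convex functions [4].

The function $f$ is convex and 1-Lipschitz. Let $a^{(k)}$ be the unit vector $A_{i_k,:}^*/\|A_{i_k,:}\|$ multiplied by the phase of $A_{i_k,:}x^{(k)}-b_{i_k}$, where the phase of zero is taken to be $1$. Then
$$f(y)\ge f_k+\langle a^{(k)},y-x^{(k)}\rangle\quad\text{for all }y,\qquad \nu v^{(k+1)}=\mu v^{(k)}-sf_ka^{(k)},\tag{2.2}$$
and consequently
$$z^{(k+1)}=x^{(k)}+\nu v^{(k+1)}=z^{(k)}-sf_ka^{(k)},\qquad x^{(k+1)}=\beta x^{(k)}+(1-\beta)z^{(k+1)}.\tag{2.3}$$

For comparison, suppose that $A$ has unit rows and full column rank, and that $(\alpha,\beta)=(1,0)$. Then [5, Corollary 1] yields $\limsup_k f_k\le\big(1+\sqrt{25/\rho+8}\big)\delta$.

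### 2.2. The mFDBK method

Let $\psi_i$ be the square of the $i$th weighted residual at $x^{(k)}$. The mFDBK method keeps those entries of $b-Ax^{(k)}$ for which
$$2\psi_i\ge\max_j\psi_j+\|b-Ax^{(k)}\|^2/\|A\|_F^2$$
and sets the others to zero. With the resulting vector $\eta_k$, it computes
$$x^{(k+1)}=x^{(k)}+\alpha\frac{\|\eta_k\|^2}{\|A^*\eta_k\|^2}A^*\eta_k+\beta v^{(k)}.$$

**Remark 2.1.** For mFDBK the factor $\rho^{-1/2}$ cannot be improved. Take the rows $(1,\epsilon,0)$, $(-1,\epsilon,0)$, $(0,1,1)$ and $b=(1,1,0)^T$, so that $\rho=\Theta(\epsilon^2)$ as $\epsilon\to0$. From rest at the origin we get $f_0\le1$, $x^{(1)}=(0,\alpha/\epsilon,0)^T$ and $f_1\ge\alpha/(\sqrt2\epsilon)$. No bound in terms of $k$ or the rank exists either. The rest of the paper concerns mMWRK.

## 3. Convergence analyses

For $y\in\mathbb C^n$ and $\lambda\ge0$, define
$$E_k(y,\lambda)=\frac1s\big\|\lambda(x^{(k)}-y)+\mu v^{(k)}\big\|^2+\mu f_{k-1}^2.$$
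We abbreviate $E_k(y)=E_k(y,1)$, $K_k=E_k(y,0)$ and $W_k(y)=E_k(y)+\frac{\zeta}{10}K_k$.

**Lemma 3.1.** *For arbitrary $x^{(k-1)}$ and $x^{(k)}$, one mMWRK step satisfies*
$$\frac1s\big\|\lambda(x^{(k)}-y)+\nu v^{(k+1)}\big\|^2+\mu f_k^2\le E_k(y,\lambda)-(2\lambda-s)f_k^2+2\lambda f(y)f_k,\tag{3.1}$$
$$\Big(\lambda+\frac\mu2-\frac s4\Big)f_k^2\le E_k(y,\lambda)+\lambda f(y)f_k,\tag{3.2}$$
$$E_{k+1}(y)\le E_k(y)-\zeta f_k^2+2f(y)f_k,\qquad K_{k+1}\le\beta K_k+4f_k^2.\tag{3.3}$$

*Proof.* Put $d=\lambda(x^{(k)}-y)+\mu v^{(k)}$. Apply (2.2) at $y$ and at $x^{(k-1)}$, and use $2f_k(f_k-f_{k-1})\ge f_k^2-f_{k-1}^2$. This gives
$$2f_k\langle a^{(k)},d\rangle\ge2\lambda f_k(f_k-f(y))+\mu(f_k^2-f_{k-1}^2).$$
Expanding $\|d-sf_ka^{(k)}\|^2$ proves (3.1), and expanding $\|d-\frac s2f_ka^{(k)}\|^2\ge0$ proves (3.2). The case $\lambda=1$ of (3.1) is the first part of (3.3). The case $\lambda=0$ gives
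$$K_{k+1}\le\beta^2(K_k+sf_k^2)+(1-\beta^2)\mu f_k^2,$$
which implies the second part. ∎

The next lemma compares the iterates with a moving reference point, a device taken from [13, 14]. Here the weight $\lambda$ also moves, in order to absorb the momentum.

**Lemma 3.2.** *For arbitrary initial vectors, all $j,N\ge0$ and all $y$,*
$$f_{j+N}^2\le\Big(1+\frac N\nu\Big)^{s/2}\Big(\frac{12\,W_j(y)}{\nu+N}+\frac{48}{\zeta}f(y)^2\Big).$$

*Proof.* We may take $j=0$. Define, backwards in $k$,
$$L_N=\frac{10\nu}\zeta,\qquad L_k=L_{k+1}+\Delta_k,\qquad \Delta_k=\frac4{\zeta-5\nu/L_{k+1}}\in\Big[\frac4\zeta,\frac8\zeta\Big].$$
Let $\tau_k=1/(L_k+1)$ and $\lambda_k=1-\nu\tau_k$. Then $\nu\tau_k\le\zeta/10$ and $4/5\le\lambda_k\le1$.

Fix $k<N$ and write $L=L_{k+1}$ and $\tau=\tau_{k+1}$. Since $\tau-\tau_k=\tau\tau_k\Delta_k$,
$$\epsilon_k:=\lambda_{k+1}-(1-\tau)\lambda_k=\tau(\lambda_k-\nu\tau_k\Delta_k)\in[0,\tau].$$
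Starting from $y^{(0)}=y$, define convex combinations by
$$\lambda_{k+1}y^{(k+1)}=(1-\tau)\lambda_ky^{(k)}+\epsilon_kx^{(k)},$$
and put $\phi_k=\lambda_kf(y^{(k)})$. Convexity gives $\phi_{k+1}\le(1-\tau)(\phi_k+f_k/L)$. Since $\lambda_{k+1}+\mu=(1-\tau)\nu$, we also have
$$\lambda_{k+1}(x^{(k+1)}-y^{(k+1)})+\mu v^{(k+1)}=(1-\tau)\big[\lambda_k(x^{(k)}-y^{(k)})+\nu v^{(k+1)}\big].$$

Let $V_k=E_k(y^{(k)},\lambda_k)+L_k\phi_k^2$. By (3.1) and $(1-\tau)^{-2}\le1+3/L$,
$$\frac{V_{k+1}}{(1-\tau)^2}\le E_k(y^{(k)},\lambda_k)+L\phi_k^2+4\phi_kf_k-\Big(2\lambda_k-s-\frac{3\mu+1}L\Big)f_k^2.$$
The last bracket is at least $\zeta-5\nu/L=4/\Delta_k$, and $4\phi_kf_k-4f_k^2/\Delta_k\le\Delta_k\phi_k^2$. Hence $V_{k+1}\le e^{-2\tau}V_k$.

Put $H=14\nu/\zeta$. Then
$$\frac{4(L+H)}{\zeta\Delta_k}=\Big(1-\frac{5\nu}{\zeta L}\Big)(L+H)\ge L-\frac{5\nu}\zeta+\frac H2\ge L+1,$$
so that
$$2\tau\ge\frac\zeta2\cdot\frac{\Delta_k}{L+H}\ge\frac\zeta2\log\frac{L_k+H}{L_{k+1}+H}.$$
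It follows that $V_N\le P^{s/2-1}V_0$, where
$$P=\frac{L_0+H}{L_N+H}\in\Big[1+\frac N{6\nu},\,1+\frac N{3\nu}\Big].$$

Convexity of $E_0(y,\cdot)$ gives $V_0\le W_0(y)+L_0f(y)^2$, and $L_0/P\le24\nu/\zeta$. At the other end, (3.2) and $\phi_Nf_N\le L_N\phi_N^2+f_N^2/(4L_N)$ give
$$V_N\ge\Big(1-\frac\zeta{10}+\frac\mu2-\frac s4-\frac\zeta{40}\Big)f_N^2\ge\frac\nu2f_N^2.$$
Combining these estimates proves the lemma. ∎

**Theorem 3.1.** *Assume (2.1), let (1.1) be consistent or not, and put $M=\lceil\nu+1/(s\rho)\rceil$. If mMWRK starts at rest, then*
$$f_k\le\frac9{\sqrt{2-s}}\big(1+(1-\beta)k\big)^{s/4}f_0,\tag{3.4}$$
$$f_k\le\frac C{2-s}\Big(1+\frac{1-\beta}\rho\Big)^{s/4}\Big(\delta+e^{-(2-s)k/(80M)}f_0\Big),\tag{3.5}$$
*where $C$ is an absolute constant. If in addition $Ax_*=b$, then*
$$f_k\le\frac6{\sqrt s}\big(1+(1-\beta)k\big)^{-(2-s)/4}\|x^{(0)}-x_*\|.\tag{3.6}$$
*For arbitrary initial vectors and any right-hand side,*
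$$\limsup_{k\to\infty}f_k\le\frac C{2-s}\Big(1+\frac{1-\beta}\rho\Big)^{s/4}\delta.\tag{3.7}$$

*Proof.* At rest, $W_0(y)\le\|x^{(0)}-y\|^2/s+\frac65\mu f_0^2$. Lemma 3.2 with $y=x^{(0)}$ gives (3.4). With $y=x_*$ and $f_0\le\|x^{(0)}-x_*\|$, it gives (3.6).

Now let $y$ minimize $f$ and write $W_k=W_k(y)$. Components in the null space of $A$ affect neither $f$ nor the row selection. We may therefore assume that $y$ and all iterates lie in $\mathcal R(A^*)$. Then
$$\rho\|x^{(k)}-y\|^2\le\frac{\|A(x^{(k)}-y)\|^2}{\|A\|_F^2}\le(f_k+\delta)^2.$$
Together with $E_k(y)\le\frac2s\|x^{(k)}-y\|^2+2K_k$, this yields
$$W_k\le4M\big(f_k^2+\delta^2+K_k/\nu\big).$$
By (3.3) and $2\delta f_k\le\frac\zeta2f_k^2+\frac2\zeta\delta^2$,
$$W_{k+1}\le W_k-\frac\zeta{10}\Big(f_k^2+\frac{K_k}\nu\Big)+\frac2\zeta\delta^2\le\Big(1-\frac\zeta{40M}\Big)W_k+\frac3\zeta\delta^2.$$
Therefore $W_k\le e^{-\zeta k/(40M)}W_0+120M\delta^2/\zeta^2$.

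For $k\ge M$, apply Lemma 3.2 with $j=k-M$ and $N=M$. Note that
$$1+\frac M\nu\le\frac6s\Big(1+\frac{1-\beta}\rho\Big)\quad\text{and}\quad(6/s)^{s/2}<4.$$
This proves (3.7). At rest we have $W_0\le12Mf_0^2$, so (3.5) follows for $k\ge M$. For $k<M$ it follows from (3.4). ∎

**Remark 3.1.** For $(\alpha,\beta)=(1,0)$, the order in (3.6) is due to [14]. Note also that (3.3) implies $\liminf_kf_k\le2\delta/(2-s)$. The growth studied here concerns the current iterate, and it can be avoided by monitoring $f_k$, as the stopping rule in [5] does.

We now turn to a bound that involves neither $k$ nor $\rho$. As in the constant step-size result of [1], the dimension limits the number of levels through which $f$ can climb.

**Theorem 3.2.** *Under (2.1) there is a constant $C=C(\alpha,\beta)$ such that mMWRK, started at rest on any system with $\operatorname{rank}A=r$, satisfies $f_N\le C^rf_0$ for all $N$.*

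*Proof.* We may work in $\mathcal R(A^*)$, which has real dimension $d\le2r$, and assume $0<f_0<f_N$. For $f_0<t\le f_N$, let $j=j(t)$ be the smallest minimizer of $\sum_{k<j}(f_k-t)$ over $0\le j\le N+1$, as in Riesz's rising sun lemma. Then $1\le j\le N$, and $j(t)$ is nondecreasing in $t$.

Every average of the $f_k$ over an interval ending at $j-1$ is at most $t$. Thus $f_{j-1}\le t$, and summation by parts gives
$$\|v^{(j)}\|\le\alpha\sum_{k<j}\beta^{j-1-k}f_k\le st.$$
By (2.3), $f(z^{(j)})\le Bt$ with $B=1+s\nu$.

Every average over an interval in $[j,N]$ starting at $j$ is at least $t$. By the Cauchy–Schwarz inequality, $t\sum f_k\le\sum f_k^2$ over such an interval. Hence (3.3) gives
$$E_{j'}(y)\le E_j(y)-\Big(\zeta-\frac{2f(y)}t\Big)\sum_{k=j}^{j'-1}f_k^2,\qquad j\le j'\le N+1.\tag{3.8}$$

Let $\Gamma=4B/\zeta$ and define the integer $L$ by $\Gamma^Lf_0\le f_N<\Gamma^{L+1}f_0$. It suffices to prove $L=O(d)$. For $i\in[L]$ put
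$$j_i=j(\Gamma^if_0),\qquad u_i=z^{(j_i)}-z^{(N+1)},\qquad \Sigma_i=s\sum_{k=j_i}^Nf_k^2>0,$$
and let $j_{L+1}=N+1$ and $\Sigma_{L+1}=0$. We use (3.8) with $y=z^{(j_i)}$. The terms containing $\mu$ can be dropped, because $f_{j_l-1}\le f_N$ for all $l\in[L]$. Going from $j_l$ to $N+1$, with $i<l\le L$, gives
$$2\langle u_i,u_l\rangle\le\|u_l\|^2-\tfrac\zeta2\Sigma_l.\tag{3.9}$$
Going from $j_i$ to $j_{i+1}$ and then to $N+1$ gives
$$\|u_i\|^2\le2B(\Sigma_i-\Sigma_{i+1})-\tfrac\zeta2\Sigma_{i+1}.$$
In particular, $\|u_i\|^2\le2B\Sigma_i$ and $\Sigma_{i+1}\le q^2\Sigma_i$, where $q=\sqrt{\Gamma/(\Gamma+1)}$.

By (3.9), the vectors with $\|u_l\|^2<\frac\zeta2\Sigma_l$ have pairwise negative inner products, so there are at most $d+1$ of them. Normalize the remaining $L'$ vectors and let $(c_{il})$ be their Gram matrix. For $i<l$, (3.9) yields
$$c_{il}\le\frac{\|u_l\|}{2\|u_i\|}\le\frac{\sqrt\Gamma}2\,q^{l-i}.$$
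This matrix is positive semidefinite, with trace $L'$ and rank at most $d$. Thus $\sum c_{il}\ge0$ and $\sum c_{il}^2\ge L'^2/d$. Since $c+c^2\le2\max\{c,0\}$ on $[-1,1]$,
$$\frac{L'^2}d\le2L'\Big(1+\frac{\sqrt\Gamma\,q}{1-q}\Big).$$
Hence $L\le d+1+L'=O(d)$. ∎

## 4. The worst-case systems

### 4.1. Consistent systems

The first construction uses each row once, while the unused rows rise together, as in the lower bounds of [6, 8, 14]. Its Gram matrix is built from the kernel $1/\max\{i,j\}$ of Hardy's inequality, whose sharp constant $4$ becomes the denominator of the exponent $s/4$.

**Theorem 4.1.** *Assume (2.1) and let $N\ge1$. There is a nonsingular real system of order $n=N+1$, with $\rho\ge1/(4n)$ and solution $\|x_*\|\le2\sqrt n$, on which mMWRK started at rest from the origin satisfies*
$$f_0=1,\qquad f_N>\tfrac13\big(1+(1-\beta)N\big)^{s/4}.$$

*Proof.* Define $G\in\mathbb R^{n\times n}$ by
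$$G_{ii}=1,\qquad G_{ij}=-\frac1{4\max\{i,j\}}\quad(i\ne j).$$
We apply Schur's test with $h_i=i^{-1/2}$. Comparison with integrals gives
$$(Gh)_i\ge\frac1{\sqrt i}-\frac{2\sqrt i}{4i}-\frac14\Big(\frac2{\sqrt i}-\frac2{\sqrt n}\Big)=\frac1{2\sqrt n}.$$
From $2u_iu_j\le u_i^2h_j/h_i+u_j^2h_i/h_j$ we obtain $u^TGu\ge\sum_iu_i^2(Gh)_i/h_i$. Thus $G\succeq D^{-2}$, where $D=\operatorname{diag}\big((4n/i)^{1/4}\big)$. Set
$$A=DG^{1/2},\qquad b=D\mathbf 1.$$
Then $\sigma_r(A)\ge1$, $\|A_{i,:}\|=D_{ii}$ and $\|b\|^2=\|A\|_F^2\le4n$. The bounds on $\rho$ and $x_*$ follow.

Let $r^{(k)}=\mathbf 1-G^{1/2}x^{(k)}$ and $u^{(k)}=\mathbf 1-G^{1/2}z^{(k)}$, so that $f_k=\|r^{(k)}\|_\infty$. By (2.3), a step with row $t$ reads
$$u^{(k+1)}=u^{(k)}-s\,r_t^{(k)}G_{:,t},\qquad r^{(k+1)}=\beta r^{(k)}+(1-\beta)u^{(k+1)}.$$
Put $p=s/4<1/2$, $F_0=U_0=1$ and
$$U_{k+1}=U_k+\frac{pF_k}{n-k},\qquad F_{k+1}=\beta F_k+(1-\beta)U_{k+1}.$$
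Both sequences increase, and $F_k\le U_k$. We claim that if the rows are used in the order $n,n-1,\dots$, then for $k\le N$
$$(r_i^{(k)},u_i^{(k)})=(F_k,U_k)\ \ (i\le n-k),\qquad |r_i^{(k)}|<F_k,\ \ |u_i^{(k)}|<U_k\ \ (i>n-k).$$
Indeed, the step with row $t=n-k$ adds $pF_k/t=U_{k+1}-U_k$ to $u_i$ for $i<t$. It adds a smaller positive amount for $i>t$, and it changes $u_t$ to $U_k-sF_k\in(-U_k,U_k)$. The statements on $r^{(k+1)}$ follow by averaging. Hence this order obeys the greedy rule, and $f_k=F_k$.

It remains to estimate $F_N$. The increments $d_k=U_{k+1}-U_k$ increase, and $U_{k+1}-F_{k+1}=\beta(U_k-F_k+d_k)$. By induction, $U_k-F_k\le\mu d_k$. With $t=n-k$, this means $F_k\ge U_k/(1+p\mu/t)$. Bernoulli's inequality then gives
$$\frac{U_{k+1}}{U_k}\ge1+\frac p{t+\mu}\ge\Big(\frac{t+\nu}{t+\nu-1}\Big)^p.$$
Let $t_0=\lceil\nu\rceil\le2\nu$. If $t_0\le n$, then
$$F_N\ge F_{n-t_0}\ge\frac23\Big(\frac{n+\nu}{t_0+\nu}\Big)^p\ge\frac2{3\sqrt3}\Big(1+\frac N\nu\Big)^p>\frac13\Big(1+\frac N\nu\Big)^p.$$
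Otherwise $N<\nu$, and $F_N\ge1$ suffices.

Finally, we remove the ties by replacing $b_i$ with $(1-\epsilon(n-i))b_i$ for a small $\epsilon>0$. The unused rows receive equal increments, so they stay strictly ordered. All other strict inequalities persist by continuity. ∎

**Remark 4.1.** Theorem 4.1 shows that (3.4) is sharp up to a factor depending only on $2-s$. For $\rho_0\le1/8$, take
$$N=\lfloor1/(4\rho_0)\rfloor-1\ge1/(12\rho_0).\tag{4.1}$$
Together with (3.5), this shows that the supremum of $f_k/f_0$ over all $k$, all starts at rest and all systems with $\rho\ge\rho_0$ has order $(1+(1-\beta)/\rho_0)^{s/4}$. For $\rho_0>1/8$ the lower bound is trivial. For fixed parameters, the order $k^{-(2-s)/4}$ in (3.6) is attained as well. It is $k^{-1/8}$ for $(\alpha,\beta)=(0.75,0.5)$, against $k^{-1/4}$ for MWRK.

**Corollary 4.1.** *Let $0<\rho_0\le1/8$, and let mMWRK start at rest.*

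1. *If $\alpha=1-\beta=\rho_0$, then $f_k\le C(\delta+e^{-\rho_0k/240}f_0)$ on every system with $\rho\ge\rho_0$, where $C$ is an absolute constant.*
2. *Suppose that a pair satisfying (2.1) guarantees $f_k\le C_0e^{-c_0\rho_0k}f_0$, with $c_0>0$, on every consistent system with $\rho\ge\rho_0$. Then $1-\beta\le C_1\rho_0$, where $C_1$ depends only on $C_0$ and $c_0$.*

*Proof.* The first part is (3.5) with $s=1$ and $M\le3/\rho_0$.

For the second part, take $A=I_n$ with $n=\lfloor1/\rho_0\rfloor$, $b=\mathbf 1$ and $x^{(0)}=0$. Then $z^{(k)}\to\mathbf 1$, and each step changes one entry of $z^{(k)}$ by $sf_k$ in modulus. Hence
$$n\le s\sum_kf_k\le sC_0\Big(1+\frac1{c_0\rho_0}\Big),$$
so $s\ge s_0$ for some $s_0=s_0(C_0,c_0)>0$. Theorem 4.1 with (4.1) now gives $(1+(1-\beta)/(12\rho_0))^{s_0/4}\le3C_0$. ∎

### 4.2. Inconsistent systems

On an inconsistent system the growth can recur forever.

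**Theorem 4.2.** *Fix a pair satisfying (2.1). There is $c>0$ such that, for all large $N$, some inconsistent real system with $\rho\ge c/(N\log N)$ has the following property. For suitable initial vectors and a suitable choice among tied rows, mMWRK is periodic and*
$$\limsup_{k\to\infty}f_k\ge\tfrac13\big(1+(1-\beta)N\big)^{s/4}\delta.$$
*In particular, the exponent $s/4$ in (3.7) cannot be lowered.*

*Proof.* Let $Ax=b$ be the unperturbed system from the proof of Theorem 4.1. In Steps 1 to 3, $f$ denotes its residual function. We append unknowns $w$ and equations that carry $x$ back to the origin. Asymptotic notation refers to $N\to\infty$.

*Step 1: a closed path for $x$.* Keep the first $N$ steps and call them *active*. For $k\ge N$, make an active mMWRK step if $f_k>1$. Otherwise make an *idle* step, $v^{(k+1)}=\beta v^{(k)}$, which leaves $z^{(k)}$ unchanged. The quantity
$$\frac1s\|z^{(k)}-x_*\|^2+\mu\max\{f_{k-1},1\}^2$$
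is initially $O(N)$. It does not increase at idle steps, and by (3.3) it drops by at least $\zeta$ at active steps. Thus there are $O(N)$ active steps, and $\|x^{(k)}\|=O(\sqrt N)$ by (2.3).

Each idle step multiplies $v^{(k)}$ by $\beta$. Hence there is $J=O(N\log N)$ such that steps $J-1$ and $J$ are idle and $\|v^{(J)}\|\le N^{-2}$. Choose an even $H>2J$ with $H=\Theta(N\log N)$, and redefine
$$x^{(k)}=x^{(J)}\quad(J\le k\le H),\qquad x^{(k)}=\frac{2H-1-k}{H-1}\,x^{(J)}\quad(H\le k<2H).$$
Extend the path with period $2H$, which agrees with $x^{(-1)}=x^{(0)}=0$.

Let $I$ consist of the idle times before $J$ and all times in $[J,2H)$, read modulo $2H$. Then $|I|=(2-o(1))H$. We have $f_k\ge1$ outside $I$, and $f_k\le1$ on $I$ by convexity. For $j\in I$ put $g^{(j)}=(\beta v^{(j)}-v^{(j+1)})/\alpha$. This vector is $O(N^{-2})$ for $j=J$, is $O(\sqrt N/H)$ for $H\le j<2H$, and vanishes otherwise.

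*Step 2: the new equations.* Define numbers $c_j$, $j\in I$, by
$$(|I|-2)c_j+\sum_{i\in I}c_i=1-\|g^{(j)}\|^2.$$
Summing over $j$ shows that $\sum c_i=\frac12+o(1)$, so $c_j=(1+o(1))/(4H)$ uniformly. The Laplacian of the complete graph on $I$ with edge weights $c_i+c_j$ is the Gram matrix of vectors $p^{(j)}\in\mathbb R^{|I|-1}$. They satisfy
$$\sum_{j\in I}p^{(j)}=0,\qquad\|g^{(j)}\|^2+\|p^{(j)}\|^2=1,\qquad\frac1{3H}\le-\langle p^{(i)},p^{(j)}\rangle\le\frac1H\quad(i\ne j).$$
Put $p^{(k)}=0$ for $k\notin I$ and extend periodically. Since the $p^{(j)}$ sum to zero, the rule
$$w^{(0)}=0,\qquad w^{(k+1)}-w^{(k)}=-\alpha\sum_{l\ge0}\beta^lp^{(k-l)}$$
defines a $2H$-periodic sequence. For $j\in I$, append the equation $\ell_j(x,w)=0$, where
$$\ell_j(x,w)=1+\langle g^{(j)},x-x^{(j)}\rangle+\langle p^{(j)},w-w^{(j)}\rangle.$$
Its row has unit norm, and a step with this row at time $j$ produces $(x^{(j+1)},w^{(j+1)})$. Therefore $(x^{(k)},w^{(k)})$ is an mMWRK orbit of the enlarged system, provided that every $|\ell_j|$ is at most $1$ along it.

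*Step 3: the greedy rule.* Fix $j\in I$ and write $\ell_j(x^{(k)},w^{(k)})=1+e_k+h_k$, where $e_k$ and $h_k$ are the terms containing $g^{(j)}$ and $p^{(j)}$. For $j\le k<j+2H$,
$$d_k:=h_{k+1}-h_k=-\frac{\alpha\beta^{k-j}}{1-\beta^{2H}}\|p^{(j)}\|^2+d_k^+,\qquad0\le d_k^+\le\frac sH.$$
Moreover, $d_k^+\ge\alpha/(3H)$ if $k\in I$ and $k\ne j$. For $j<k<j+2H$ we have $d_k\ge\beta d_{k-1}$, so over this period $h$ first decreases and then is nondecreasing. Since $h_j=h_{j+2H}=0$, we obtain
$$-s\le h_k\le0,\qquad h_{j+1}\le-\alpha+o(1),\qquad d_k\ge\frac\alpha{4H}\ \text{ for }k\in I\cap[j-H/2,\,j).$$

As $e_k=O(N/H)=o(1)$ and $s<2$, the bound $\ell_j\ge-1$ holds. For $\ell_j\le1$ there are three cases.

- If $g^{(j)}=0$, it follows from $h_k\le0$.
- If $j=J$, then $h_k\le\max\{h_{J-1},h_{J+1}\}\le-\alpha/(4H)$ for $k\not\equiv J$, while $e_k=O(N^{-3/2})=o(1/H)$.
- If $j\ge H$, then on $[j-H/2,j]$ the increments of $e$ are $O(N/H^2)=o(1/H)$. Thus $e+h$ increases to $0$ there. At all other times of the period, $h_k\le\max\{h_{j+1},h_{j-H/2}\}\le-\alpha/8$, which dominates $e_k$.

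*Step 4: the values of $\rho$ and $\delta$.* The block with rows $g^{(j)}$ has squared Frobenius norm $O(N/H)=o(1)$. The nonzero eigenvalues of the Laplacian are at least $|I|/(3H)\ge1/2$, and $\sigma_r(A)\ge1$. Hence the enlarged matrix has smallest singular value at least $1/2$. Its squared Frobenius norm is $O(H)$, which gives the bound on $\rho$.

At times in $I$ the maximal weighted residual equals $1$, so $\delta\le1$. Once in each period it equals $F_N$. Finally, $\delta>0$ by (3.7). ∎

### 4.3. Exponential growth in the rank

The next construction is a chain of pairs of nearly parallel rows. The method alternates within one pair, and in doing so it slowly raises the residuals of the next pair. We first describe the alternation. Put
$$\gamma=\frac{2(1+\beta)}{2(1+\beta)-\alpha}>1.$$

**Lemma 4.1.** *Let $\omega_0=0$, $\omega_1=-\alpha/(1+\beta)$ and*
$$\omega_{j+1}=\omega_j+\beta(\omega_j-\omega_{j-1})-\alpha\big(\omega_j+(-1)^j\big).\tag{4.2}$$
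*The characteristic roots of (4.2) lie in the open unit disc, and $1+|\omega_j|\to\gamma$ geometrically. There is $c>0$ such that $c\le(-1)^j\omega_j\le2(\gamma-1)$ for all $j\ge1$.*

*Proof.* Let $\tau=1-\alpha/(1+\beta)\in(-1,1)$. Substitution shows that $\omega_j=(\gamma-1)((-1)^j-\chi_j)$, where
$$\chi_0=1,\qquad\chi_1=\tau,\qquad\chi_{j+1}-\tau\chi_j=-\beta(\chi_{j-1}-\tau\chi_j).$$
The roots of $\lambda^2-(1+\beta)\tau\lambda+\beta$ lie in the open unit disc, because $|\tau|<1$ and $\beta<1$. The form
$$Q_j=(\chi_{j+1}-\tau\chi_j)^2+(1-\tau^2)\chi_j^2$$
is symmetric in $\chi_j$ and $\chi_{j+1}$. Hence $Q_j=Q_{j-1}-(1-\beta^2)(\chi_{j-1}-\tau\chi_j)^2$. For $j\ge1$ we get $(1-\tau^2)\chi_j^2\le Q_1<Q_0=1-\tau^2$, so $\sup_{j\ge1}|\chi_j|<1$. ∎

**Theorem 4.3.** *Assume (2.1), and let $L\ge1$ and $\Lambda<\gamma^L$. There is a consistent real system with at most $3L$ equations on which mMWRK, started at rest from the origin, satisfies $\sup_kf_k>\Lambda f_0$.*

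*Proof.* First let $\beta>0$. Put $\epsilon_l=\epsilon^{L+1-l}$, $\eta=\sqrt\epsilon$ and $R_l=\gamma^{l-1}$. We let $\epsilon\to0$, and constants may depend on $\alpha$, $\beta$ and $L$. The unknowns are $w_0$ and $w_l,y_l,\xi_l$ for $l\in[L]$. Define the affine forms
$$\phi_1=1+\epsilon_1y_1,\qquad\phi_l=\epsilon_l(y_l-y_{l-1})\quad(l\ge2),\qquad P_0^+=1+w_0,$$
$$P_l^\pm=\phi_l\pm w_l,\qquad S_l=\frac{\beta P_{l-1}^++P_l^++\sqrt{2\beta}\,\xi_l}{1+\beta}+\eta.$$
The equations are $P_l^+=P_l^-=S_l=0$ for $l\in[L]$. Their rows are linearly independent and have norms $1+O(\epsilon^2)$.

We show by induction that the run consists of stages. Stage $l$ begins at a time $k_l$ with one step on $S_l$, and continues with $P_l^-,P_l^+,P_l^-,\dots$. The induction hypothesis is that, at time $k_l$,

- $\phi_l$ and $S_l$ both equal $R_l+O(\eta)$;
- if $l\ge2$, then $w_{l-1}=(\gamma-1)R_{l-1}+O(\eta)$, and its previous value is $-(\gamma-1)R_{l-1}+O(\eta)$.

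This holds for $l=1$ with $k_1=0$, where $S_1=1+\eta$ gives the largest weighted residual. Assume it for $l$. We follow the prescribed order for $3\gamma^L/(\alpha\epsilon_l\epsilon_{l+1})$ steps and determine when the greedy rule first departs from it.

*The current pair.* Let $\bar\phi$ be the value of $\phi_l$ at time $k_l$. For $j\ge1$, let $g_j=\phi_l+(-1)^jw_l$ be the value of the prescribed form at time $k_l+j$. As long as $|g_j|\le3\gamma R_l$, each $y_i$ moves by $O(\epsilon_l)$ per step. Thus each $\phi_i$ with $i\le l$ changes by $O(\epsilon_l/\epsilon_{l+1})=O(\epsilon)$ in total.

Consequently $w_l/\bar\phi$ obeys (4.2) with a forcing error $O(\epsilon)$, from the initial values $0$ and $\omega_1+O(\eta)$. By Lemma 4.1, for some fixed $q<1$,
$$w_l=\bar\phi\,\omega_j+O(\epsilon+\eta q^j),\qquad g_j=\bar\phi(1+|\omega_j|)+O(\epsilon+\eta q^j).$$
This maintains the assumed bound on $g_j$. It also shows that $g_j$ exceeds both $R_l$ and the modulus $|2\phi_l-g_j|$ of the partner form by a margin independent of $\epsilon$.

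*The rows used earlier.* For $l\ge2$, the step on $S_l$ changes $w_{l-1}$ by
$$2\beta(\gamma-1)R_{l-1}-\frac{\alpha\beta}{1+\beta}\gamma R_{l-1}+O(\eta)=O(\eta).$$
Later changes decay geometrically, so this step stops the previous pair. The same happened in earlier stages. Hence, up to $O(\eta)$,
$$P_i^+=R_{i+1},\qquad|P_i^-|\le R_{i+1}\le R_l\qquad(1\le i<l).$$
The unknowns $w_0$ and $\xi_i$ receive one impulse each. Since $s\beta/(1+\beta)<1$, we obtain for $i\le l$, again up to $O(\eta)$,
$$0\le P_{i-1}^+\le R_i,\qquad-2R_i\le\sqrt{2\beta}\,\xi_i\le0,\qquad2R_i-g_j\le P_i^+\le g_j.$$
Thus $(1+\beta)|S_i|\le g_j+\beta R_l+O(\eta)$. All these forms stay below $g_j$ in modulus by a fixed margin.

*The unused rows.* Let $l<L$. We have $P_{l+1}^\pm=\phi_{l+1}=-\epsilon_{l+1}y_l$. This value starts at $0$, and each alternating step increases it by an amount between $\alpha\epsilon_l\epsilon_{l+1}$ and $O(\epsilon_l\epsilon_{l+1})$. It would therefore pass $2\gamma R_l$ within the prescribed number of steps. The forms with index above $l+1$ lie in $[0,\phi_{l+1}/2+\eta]$.

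No unused row competes before $\phi_{l+1}$ reaches $R_l/2$. From then on $j$ is so large that $g_j=\gamma\bar\phi+O(\epsilon)$. At odd $j$, the modulus of $S_{l+1}$ stays below $g_j$ by a fixed margin as long as $\phi_{l+1}\le g_j$. At even $j$,
$$S_{l+1}-g_j=\frac{\phi_{l+1}-g_j}{1+\beta}+\eta.$$
Since $\eta\gg\epsilon$, the first departure is therefore the selection of $S_{l+1}$ at an even $j$, when
$$\phi_{l+1}=\gamma\bar\phi-(1+\beta)\eta+O(\epsilon).$$
This establishes the induction hypothesis for $l+1$.

In stage $L$ there is no departure, and $g_j$ reaches $\gamma^L+O(\eta)$. Since $f_0=1+O(\eta)$, the claim follows.

For $\beta=0$, omit the equations $S_l=0$. An unused pair is then at rest automatically. Stage $l+1$ begins when $P_{l+1}^\pm$ overtake $g_j$, and the two signs are equivalent under $w_{l+1}\mapsto-w_{l+1}$. The estimates above apply unchanged. ∎

**Remark 4.2.** By Theorems 3.2 and 4.3, the worst-case growth in rank $r$ is finite and equals $e^{\Theta(r)}$, as for the growth factor of Gaussian elimination with partial pivoting. Here $\gamma=2$ for MWRK and $\gamma=4/3$ for $(\alpha,\beta)=(0.75,0.5)$.

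## 5. An application: curve fitting

In [12] the methods are applied to each coordinate of a cubic B-spline curve. The matrix is the collocation matrix $A_{ij}=B_j(t_i)$, the right-hand side contains the data $q_i$, and the $k$th curve is $C^{(k)}=\sum_jx_j^{(k)}B_j$. Such a matrix is nonnegative and has at most four nonzero entries per row. This structure does not prevent exponential growth.

**Theorem 5.1.** *Let $L\ge2$, and let $B_1,\dots,B_{3L+1}$ be the cubic B-splines with integer knots, with $B_j$ centred at $j$. There are $2L$ distinct sites $t_i\in[2,3L]$ and data $q_i\in\{0,\frac12,1\}$ such that the collocation system is consistent, and MWRK (that is, $\alpha=1$, $\beta=0$) started from zero control points satisfies*
$$\max_i|q_i-C^{(k)}(t_i)|>2^{L-2}\quad\text{for some }k.$$

*Proof.* Put $h_l=\epsilon^{4^{L-l}}$ with $\epsilon\to0$, so that $h_l=h_{l+1}^4$. Pair $l$ consists of the sites $3l-h_l$ and $3l$. Its data are $(1,0)$ for $l=1$ and $(0,\frac12)$ for $l\ge2$. The row of a site $3l-h$ has the entries
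$$\tfrac16\big(h^3,\ \ 1+3h+3h^2-3h^3,\ \ 4-6h^2+3h^3,\ \ (1-h)^3\big)$$
in columns $3l-2,\dots,3l+1$, and its norm is $2^{-1/2}+O(h^2)$. Columns $3l-1$ and $3l$ meet only pair $l$, in a nonsingular $2\times2$ block. So the rows are independent and the system is consistent.

Let $P_l$ and $Q_l$ be the normalized rows of the sites $3l-h_l$ and $3l$. The only nonzero inner products between different rows are
$$c_l:=\langle P_l,Q_l\rangle=1-O(h_l^2),\qquad\kappa_l:=\langle Q_l,P_{l+1}\rangle=(1+o(1))\frac{h_{l+1}^3}{18},$$
$$\langle P_l,P_{l+1}\rangle=\kappa_l\big(1-3h_l+O(h_l^2)\big).$$
We track the residuals $(q_i-A_{i,:}x)/(\sqrt2\|A_{i,:}\|)$, which equal the fitting errors up to factors $1+o(1)$.

Let $R_l=\frac12+2^{l-2}$. We claim that for each $l\in[L]$ there is a time at which

- pair $l$ has the residuals $(R_l+o(1),0)$;
- the residuals of earlier pairs have moduli at most $R_{l-1}+o(1)$;
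- later pairs have the residuals $(o(1),\frac12+o(1))$.

This is true for $l=1$ at time $0$. Assume it for some $l<L$. Two steps on $P_l$ and $Q_l$ take pair $l$ from $(R,0)$ through $(0,-c_lR)$ to $(c_l^2R,0)$. Together they add
$$R\kappa_l\big(c_l-1+3h_l+O(h_l^2)\big)=(3+o(1))R\kappa_lh_l$$
to the residual of $P_{l+1}$, and each single step changes that residual by $o(1)$. During $O(1/(\kappa_lh_l))$ such steps, $R$ changes by $O(h_l/\kappa_l)=o(1)$. In the same time the residuals of pair $l-1$ change by $O(h_l^2/\kappa_l)=o(1)$.

The method thus alternates within pair $l$ until $P_{l+1}$ is selected, with residual $R_l+o(1)$. This step leaves pair $l+1$ at $(0,\frac12-R_l+o(1))$ and changes all other residuals by $o(1)$. Pair $l$ is therefore selected again, and it raises the residual of $P_{l+1}$ to $R_l+o(1)$ a second time.

The second step on $P_{l+1}$ leaves pair $l+1$ at
$$\big(0,\tfrac12-2R_l+o(1)\big)=\big(0,-R_{l+1}+o(1)\big).$$
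Now $Q_{l+1}$ is selected, and the claim holds for $l+1$. Since $R_L>2^{L-2}$, the theorem follows. ∎

## 6. Conclusions

For $0<\alpha<2(1-\beta)$, the worst-case behaviour of the maximal weighted residual of mMWRK is governed by the exponent $\alpha/(4(1-\beta))$. It determines the transient growth, the condition-free decay on consistent systems and the long-run amplification on inconsistent ones. The parameters used in [12] increase this exponent, whereas momentum with $\alpha=1-\beta=\rho$ removes the amplification and keeps the Kaczmarz rate. For fixed parameters the growth is also limited by the rank, and this limit is exponential.

Several questions remain open. The bases in Theorems 3.2 and 4.3 do not match, and Theorem 4.2 loses a logarithmic factor in $\rho$. The spline example uses strongly clustered sites and no momentum, and we do not know what growth is possible for well-separated sites.
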